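# The Exact Input Cost of Feedback for Multiple Robots under Concave Signal Temporal Logic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier function-based control replaces a planned trajectory by one feedback law that satisfies a signal temporal logic task from a whole set of initial states. We determine how much actuation this costs for single-integrator robots with box input limits. The tasks belong to the non-nested, disjunction-free fragment with concave predicates used by Lindemann and Dimarogonas. Their time intervals have integer endpoints, start before $N$, and end by $N$. Suppose that a task can be satisfied robustly at unit speed from each point of a compact subset of a $d$-dimensional affine space, $d\ge1$. We prove that a single feedback law, with solutions in the sense of Filippov, needs in the worst case the speed
$$1+2\max\{dN,\ (d+1)(N-1)\}.$$
Any larger speed suffices if the state, including controller states, has dimension at least $2d+2$. Without until operators, the threshold is $1+2dN$. We also obtain the exact thresholds for a choice among $k$ laws and under bounded measurable couplings. The lower bounds use $d+1$ robots, affine predicates, and no obstacles. No finite threshold exists if the satisfaction times of the until operators are fixed offline, or if eventually-always operators are admitted.

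## I. Introduction

Signal temporal logic (STL) [2] describes what a team of robots should do and by when, and its robust semantics [3] measure the margin with which this is done. One way to enforce an STL task is to plan a trajectory from the measured initial state [4]. Another is to encode the task in a time-varying control barrier function [5]. Lindemann and Dimarogonas [1] developed the second approach for dynamically coupled robots. They construct a barrier function offline for conjunctions of always, eventually, and until operators over concave predicates, and derive a discontinuous feedback law from it. Every Filippov solution that starts where the barrier function is nonnegative then satisfies the task. Inputs are unbounded in the theory of [1], although the construction is chosen to make saturation less likely. Later designs address feasibility by ordering subtasks under input limits [6], by hybrid switching [7], or by planning over time-varying convex sets [8]. We ask how much actuation the best possible feedback design needs.

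Topology is known to restrict feedback. Brockett's obstruction to stabilization persists for Filippov solutions [9], and related obstructions hold for safety [10] and for control barrier functions [11]. Lamport [12] observed that a continuous system cannot always make a discrete decision in bounded time. Farber [13] counts the continuous rules needed for motion planning and bounds this number by dimension. On closed orientable Riemannian manifolds, one further rule gives optimal average path length [14]. Closest in spirit to our question is the topological stability ratio of [15], which is the approximation factor that continuity forces along one-parameter families of inputs, studied there for spanning trees. To our knowledge, no corresponding bound is known for STL. For the fragment of [1], it is not evident that feedback costs anything, since all predicate sets are convex and there is no disjunction.

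This paper makes three contributions for single-integrator robots with box input limits. First, we show that the fragment can express a leader election, in which some robot must get far ahead of all others. A planner picks one robot. A single feedback law must, from some initial state, let every robot take the lead in turn. The covering argument is related to the impossibility proofs for set agreement [16]. Second, we construct feedback laws that match the resulting lower bounds exactly, for integer time bounds and a state of sufficiently large dimension (Theorem 1). Third, we show that no finite bound holds for laws with fixed satisfaction times, which include those of [1]. For a segment of initial states and unit horizon, the worst-case speed factor can thus be improved from infinity to $3$, and no further. The factor is again infinite once eventually-always operators are added to the fragment.

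Section II formulates the problem and states the main result. Section III proves the lower bounds and Section IV constructs the control laws. Section V treats fixed satisfaction times and nested operators, and Section VI concludes.

## II. Preliminaries and Problem Formulation

The max and sum norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $B_\delta(x)$ is a ball of radius $\delta$. Gradients are row vectors. A *signal* is a continuous map $[0,N]\to\mathbb R^n$, and signals carry the uniform norm. A signal has *speed* $s$ if it is $s$-Lipschitz in the max norm. A *plan* is a signal of speed $1$. A *family* on $Y\subset\mathbb R^n$ is a continuous map $z$ that assigns to each $x_0\in Y$ a signal $z(x_0)$ starting at $x_0$. It has speed $s$ if all its signals do.

### A. Discontinuous Systems

For a bounded Borel map $v:\mathbb R^n\times[0,N]\to\mathbb R^n$, let
$$\mathcal F[v](x,t):=\bigcap_{\delta>0}\ \bigcap_{\mathcal N\text{ null}}\overline{\operatorname{co}}\;v(B_\delta(x)\setminus\mathcal N,t).$$
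A Filippov solution of $\dot x=v$ is an absolutely continuous signal with $\dot x\in\mathcal F[v](x,t)$ almost everywhere. The following approximation property is standard [17].

**Lemma 1.** Let $v^\delta$ be the convolution of $v$ in $x$ with a smooth probability density supported in $B_\delta(0)$. The solutions of $\dot x=v^\delta$ form a family on $\mathbb R^n$. Every uniform limit of such solutions as $\delta\to0$ is a Filippov solution of $\dot x=v$.

*Proof.* The field $v^\delta$ is bounded, Lipschitz in $x$, and measurable in $t$, which gives the first claim. Let solutions $x^i$ with $\delta_i\to0$ converge uniformly to $x$. For each vector $e$,
$$\limsup_i\, e^Tv^{\delta_i}(x^i(t),t)\le\max\{e^Tf: f\in\mathcal F[v](x(t),t)\}.$$
Fatou's lemma, applied on every time interval, shows that $e^T\dot x(t)$ obeys the same bound almost everywhere. Now let $e$ range over a countable dense set. ∎

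### B. Signal Temporal Logic

A predicate is an inequality $h(x)\ge0$ with continuous $h:\mathbb R^n\to\mathbb R$. Let $\psi,\psi',\psi''$ denote conjunctions of predicates. As in [1], a *task* $\phi$ is a conjunction of formulas
$$G_{[a,b]}\psi,\qquad F_{[a,b]}\psi,\qquad \psi'\,U_{[a,b]}\,\psi''.$$
The first holds if $\psi$ holds throughout $[a,b]$. The second holds if $\psi$ holds at some $\tau\in[a,b]$. The third holds if $\psi''$ holds at some $\tau\in[a,b]$ and $\psi'$ holds on $[0,\tau]$. We call such a $\tau$ a *witness time*.

The robustness $\rho^\phi$ is obtained by replacing predicates by the values of $h$, conjunctions and universal quantifiers by minima, and existential quantifiers by maxima. It is uniformly continuous on bounded sets of signals. Moreover, $\rho^\phi(x)\ge r$ if and only if $x$ satisfies the task with every $h$ replaced by $h-r$.

**Assumption 1.** All predicate functions are concave. All intervals have integer endpoints with $0\le a\le b\le N$ and $a<N$, where $N\ge1$ is an integer.

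Concavity is Assumption 4 of [1]. Rational time bounds can be made integer by a change of units.

### C. Coupled Multi-Agent Systems

Each robot owns some coordinates of the stacked state $x\in\mathbb R^n$, which obeys
$$\dot x=u+c,\qquad \|u\|\le\bar u,\qquad \|c\|\le C.$$
The coupling $c$ is unknown and measurable. These are the dynamics of [1] with zero drift and identity input matrices, together with an input limit. A *law with limit* $\bar u>0$ is a Borel map $u:\mathbb R^n\times[0,N]\to[-\bar u,\bar u]^n$. Its *solutions* are the absolutely continuous signals with
$$\dot x\in\mathcal F[u](x,t)+[-C,C]^n\quad\text{almost everywhere.}$$
As within a task group in [1], every robot has access to $x$.

### D. Problem Formulation

Let $r^*(x_0)$ be the largest robustness of a plan from $x_0$. The plans from the origin form a compact set, so the maximum exists and $r^*$ is continuous. If $x_0$ is known, the limit $C+1$ suffices to execute a plan $\gamma$: take $u=\dot\gamma+C\operatorname{sgn}(\gamma-x)$.

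**Assumption 2.** The set $X_0$ of initial states is a compact subset of a $d$-dimensional affine subspace of $\mathbb R^n$, where $n\ge2d+2$, and $r^*>0$ on $X_0$.

An *instance* is a pair $(\phi,X_0)$ satisfying Assumptions 1 and 2. We say that $k$ laws *solve* it if, for each $x_0\in X_0$, there is one of these laws all of whose solutions from $x_0$ have $\rho^\phi>0$. The law may be selected by an arbitrary function of $x_0$.

**Problem 1.** Given $d$, $k$, $N$, and $C$, find the infimum $\bar u^*$ of the limits with which every instance can be solved by $k$ laws.

**Theorem 1.** Let $m:=\lfloor d/k\rfloor$. Under Assumptions 1 and 2, $\bar u^*=C+\sigma$, where
$$\sigma=\begin{cases}1,&m=0,\\ 1+2\max\{mN,\ (m+1)(N-1)\},&m\ge1.\end{cases}\tag{1}$$
If only tasks without until operators are admitted, then $\bar u^*=C+\sigma$ with
$$\sigma=1+2mN.\tag{2}$$

*Proof.* Combine Theorems 2 and 3 below. ∎

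The case $m=0$ parallels the usual dimension bound in topological motion planning [13]. The main content is the range $k\le d$, and in particular $k=1$.

*Remark 1.* The condition $n\ge2d+2$ can always be met by adding integrators to the controller. The lower bounds also hold for controllers with finitely many internal states that have fixed initial values and bounded Filippov dynamics. For this, scale only the physical inputs in the proof of Lemma 2. If couplings must be locally Lipschitz, as in [1], the upper bound is unchanged, and taking $c=0$ gives the lower bound $\sigma$.

## III. Lower Bounds on the Input Limit

### A. From Filippov Solutions to Continuous Families

**Lemma 2.** Suppose that $k$ laws with limit $\bar u$ solve $(\phi,X_0)$, and let $s:=\max\{\bar u-C,0\}$. Then there are families $z_1,\dots,z_k$ of speed $s$ on $X_0$ such that the closed sets
$$Y_\kappa:=\{x_0\in X_0:\rho^\phi(z_\kappa(x_0))\ge0\}$$
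cover $X_0$.

*Proof.* Let the laws be $u_\kappa$, and put $v_\kappa:=(s/\bar u)u_\kappa$. A Filippov solution of $\dot x=v_\kappa$ satisfies $\dot x=f-(1-s/\bar u)f$ with $f\in\mathcal F[u_\kappa]$. The last term has norm at most $\bar u-s\le C$, so $x$ is a solution under $u_\kappa$.

Let $z_\kappa^\delta$ be the family that Lemma 1 gives for $v_\kappa$. If the claim fails for all $\delta$, there are $\delta_i\to0$ and $x^i\in X_0$ with $\rho^\phi(z_\kappa^{\delta_i}(x^i))<0$ for every $\kappa$. By the Arzelà–Ascoli theorem, all $k$ signals converge along a subsequence. Each law then has a solution with $\rho^\phi\le0$ from the same point $\lim x^i\in X_0$, a contradiction. ∎

The only property of $\phi$ used here is the continuity of $\rho^\phi$.

### B. Leader Election with Affine Predicates

Fix $M\ge2$ robots, an integer $H\ge1$, and numbers $S>0$ and $\epsilon\in(0,1/4)$. Put
$$L:=\frac{2(S+4H)}{\epsilon},\qquad \mu:=\frac{\epsilon}{LM},\qquad \Delta:=2H-7\epsilon>0.$$
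Let $\nu\in(0,\mu/2)$ and let $K$ be a positive integer. Robot $j$ has coordinates $q_j$ and $y_j$. Write $\lambda_j:=\sum_{l\ne j}y_l$. For an affine function $\lambda$ of the state, define
$$\psi_j[\lambda]:=(y_j\ge-\epsilon)\wedge\bigwedge_{l\ne j}(q_j-q_l+L\lambda\ge2H-6\epsilon).$$
This asks robot $j$ to lead all others, unless a positive value of $\lambda$ waives the requirement. With $\phi_0:=G_{[0,H-1]}\bigwedge_j(y_j\le-1+3\epsilon)$, define
$$\begin{aligned}
\phi_1&:=\phi_0\wedge\bigwedge_j\,(y_j\le0)\,U_{[H-1,H]}\,\psi_j[\lambda_j],\\
\phi_2&:=\phi_0\wedge\bigwedge_{\ell\in\{1/K,2/K,\dots,1\}^M}F_{[H-1,H]}\bigwedge_j\big(\psi_j[\lambda_j]\wedge|\zeta_j-\ell_jy_j|\le2\nu\big),\\
\phi_3&:=\phi_0\wedge G_{[0,H]}(w\le0)\wedge\Big(G_{[H,H+1]}\bigwedge_j\psi_j[\lambda_j]\Big)\wedge\bigwedge_j\,(y_j\le0)\,U_{[H-1,H+1]}\,\psi_j[w].
\end{aligned}$$
In $\phi_2$, robot $j$ has a third coordinate $\zeta_j$. In $\phi_3$, one robot has a third coordinate $w$. All predicates are affine, since a bound on an absolute value is a pair of affine predicates. The tasks $\phi_1$ and $\phi_2$ satisfy Assumption 1 with $N=H$, and $\phi_3$ does so with $N=H+1$. We consider initial states with
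$$|q_j-q_l|\le S,\qquad y_j=-1+2\epsilon,\qquad\zeta_j=0,\qquad w=-\nu.\tag{3}$$

**Lemma 3.** For each of $\phi_1,\phi_2,\phi_3$, we have $r^*>0$ at every state satisfying (3).

*Proof.* Choose $j$ with $q_j(0)$ maximal, and use the following plan.

- On $[0,H]$, let $\dot q_j=1$ and $\dot q_l=-1$ for $l\ne j$.
- From time $H-1$, let all $y_l$ rise at unit speed. For $l\ne j$, stop $y_l$ at the value $-\nu$, which it reaches at time $t_1:=H-2\epsilon-\nu$. Stop $y_j$ at the value $\epsilon$, which it reaches at time $H-\epsilon$.
- Let $\zeta_j$ rise at unit speed on $[H-\epsilon,H]$, and let $w$ do so on $[H,H+1]$.

All coordinates are otherwise constant. For $t\ge t_1$, all $y_l$ exceed $-\epsilon$, both $\lambda_j$ and $w$ are at least $-M\nu$, and
$$q_j-q_l-LM\nu\ge2H-4\epsilon-2\nu-\epsilon/2>2H-6\epsilon\qquad(l\neq j).$$
Hence $\psi_j[\lambda_j]$ and $\psi_j[w]$ hold strictly from time $t_1$ on.

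Now let $l\ne j$. We have $\lambda_l\ge\epsilon-M\nu\ge\epsilon/2$ from time $H-\epsilon$ on, and $w(H+1)\ge\epsilon/2$. Every difference of two $q$-coordinates is at least $-S-2H$, and $-S-2H+L\epsilon/2=2H$. Hence $\psi_l[\lambda_l]$ holds strictly from time $H-\epsilon$ on, and $\psi_l[w]$ holds strictly at time $H+1$.

For the until operator of robot $j$, use the witness time $t_1$. For the others, use $H$ in $\phi_1$ and $H+1$ in $\phi_3$. For the operator $\ell$ of $\phi_2$, use $H-\epsilon+\ell_j\epsilon$. All required inequalities then hold strictly. ∎

We say that robot $j$ *wins at time* $t\in[H-1,H]$ if $y_j(t)\ge-\epsilon$ and $q_j(t)-q_l(t)\ge\Delta$ for all $l\ne j$. Two robots cannot win at the same time. Since $LM\mu=\epsilon$, at any time in $[H-1,H]$,
$$\psi_j[\lambda_j]\ \text{ and }\ y_l\le\mu\text{ for all }l\ne j\quad\Longrightarrow\quad j\text{ wins}.\tag{4}$$
A *chain with $i$ changes* is a sequence of $i+1$ wins at increasing times in which consecutive winners differ.

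**Lemma 4.** Let $s\ge1$.

(a) On a signal satisfying $\phi_1$, with any choice of witness times, a robot with the earliest witness time wins.

(b) If $K>8sM^2/\mu$ and $\nu<\mu/(8K)$, then some robot wins on every signal of speed $s$ that satisfies $\phi_2$.

(c) If a signal of speed $s$ satisfies $\phi_0$ and has a chain with $i$ changes, then $s\ge1-4\epsilon+i\Delta$.

*Proof.* (a) At the earliest witness time, all $y_l$ are nonpositive. Apply (4).

(b) Suppose that nobody wins. By (4), at the witness time of each $\ell$ there are two robots $j\ne j'$ with $y_j,y_{j'}>\mu$. One pair $(j,j')$ occurs for at least $K^M/M^2$ vectors $\ell$, and hence for at least $K^2/M^2\ge2$ different values of $(\ell_j,\ell_{j'})$. So there are two such vectors $\ell,\ell'$, say with $\ell_j\ne\ell'_j$, whose witness times satisfy $|t-t'|\le2M^2/K^2$. Then
$$\frac\mu K\le|\ell_j-\ell_j'|\,y_j(t)\le4\nu+|\zeta_j(t)-\zeta_j(t')|+|y_j(t)-y_j(t')|\le4\nu+\frac{4sM^2}{K^2}<\frac\mu K,$$
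a contradiction.

(c) Between time $H-1$ and the first win, the $y$-coordinate of the winner rises by at least $1-4\epsilon$. Between a win of $j$ and a win of $l\ne j$, the difference $q_j-q_l$ changes by at least $2\Delta$, at a rate of at most $2s$. All of this happens within one time unit. ∎

### C. The Lower Bound

We use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [18] in the following form. If closed sets $Z_1,\dots,Z_M$ cover a simplex with $M$ vertices, and each $Z_j$ misses the facet opposite to vertex $j$, then the sets have a common point.

**Theorem 2.** In both cases of Theorem 1, $\bar u^*\ge C+\sigma$. This remains true if all predicates are affine and $X_0$ is a simplex.

*Proof.* Suppose that $k$ laws with limit $\bar u$ suffice for every such instance, and let $s:=\max\{\bar u-C,0\}$. Lemma 2 for $F_{[0,1]}(x_1\ge1-\epsilon)$ and $X_0=\{0\}$ gives $s\ge1-\epsilon$ for all $\epsilon>0$. Thus $s\ge1$, which settles $m=0$.

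Let $m\ge1$, $M:=d+1$, and $S:=2dHs$. Choose $K$ and $\nu$ as in Lemma 4(b). Let $X_0$ be the simplex given by $q_j\ge0$ and $\sum_jq_j=S$, with the other coordinates as in (3). By Lemma 3, each of the three tasks forms an instance with $X_0$. For the task under consideration, take $z_\kappa$ and $Y_\kappa$ from Lemma 2.

*Step 1 (many winners).* Suppose that each $Y_\kappa$ is the union of closed sets $Z_{\kappa1},\dots,Z_{\kappa M}$ such that robot $j$ wins on $z_\kappa(x_0)$ whenever $x_0\in Z_{\kappa j}$. We claim that, for some $\kappa$, at least $m+1$ of these sets have a common point.

If $q_j(0)=0$, then $q_l(0)\ge S/d=2Hs$ for some $l$. Hence $q_j\le q_l$ on $[0,H]$, and $j$ cannot win. The KKM lemma therefore applies to the sets $\bigcup_\kappa Z_{\kappa j}$. At their common point, one index $\kappa$ serves at least $\lceil(d+1)/k\rceil=m+1$ robots.

*Step 2 (the bound $1+2mN$).* Take $\phi_2$ with $H=N$. If until operators are admitted, $\phi_1$ serves equally well. Let $Z_{\kappa j}$ be the set of all $x_0\in Y_\kappa$ for which $j$ wins on $z_\kappa(x_0)$. These sets are closed, and they cover $Y_\kappa$ by Lemma 4. Step 1 gives a chain with $m$ changes, so
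$$s\ge1-4\epsilon+m(2N-7\epsilon).$$

*Step 3 (one more change).* Let $N\ge2$, and take $\phi_3$ with $H=N-1$. Suppose that no signal $z_\kappa(x_0)$ with $x_0\in Y_\kappa$ has a chain with $m+1$ changes.

Fix $\kappa$. Let $A_j\subset Y_\kappa$ be the set of initial states whose signal has a chain of $m+1$ distinct winners that begins with $j$. Each $A_j$ is closed. We need two further properties.

(i) On $A_j$, robot $j$ does not win at time $H$. Otherwise this win would extend the chain, because $m\ge1$.

(ii) The sets $A_j$ are pairwise disjoint. Indeed, a signal from $A_j\cap A_l$ has exactly $m+1$ winners. Some win of $j$ precedes a win of $l$, and conversely, so the pattern $j,l,j$ or $l,j,l$ occurs. Inserting one win of each remaining winner gives $m+1$ changes.

Define the continuous functions $\theta_j:=\max\{0,y_j(H)\}\le sH$ on $Y_\kappa$. If $\theta_j>0$, the until operator of robot $j$ has a witness time before $H$. At that time $w\le0$, so $j$ wins. The $\theta_j$ cannot all vanish, since by (4) all robots would then win at time $H$.

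Let $\eta:=\mu/(sH)$. By (ii) and Urysohn's lemma, there are continuous functions $g_j:Y_\kappa\to[\eta,1]$ with $g_j=1$ on $A_j$ and $g_j=\eta$ on $A_l$ for $l\ne j$. Put
$$Z_{\kappa j}:=\{x_0\in Y_\kappa:\ \theta_j/g_j=\max_l\theta_l/g_l\}.$$
These sets are closed and cover $Y_\kappa$. On $Z_{\kappa j}$ we have $\theta_j>0$, so $j$ wins.

By Step 1, some point lies in $m+1$ of these sets for one $\kappa$. The corresponding $m+1$ robots win, so the point lies in $A_j\cap Z_{\kappa j}$ for one of them. There $\theta_l\le\eta\theta_j\le\mu$ for all $l\ne j$. By (4), robot $j$ wins at time $H$, which contradicts (i). Hence a chain with $m+1$ changes exists, and
$$s\ge1-4\epsilon+(m+1)\big(2(N-1)-7\epsilon\big).$$

Letting $\epsilon\to0$ in Steps 2 and 3 completes the proof. ∎

*Example 1.* Take three planar robots, $C=0$, and $\phi_1$ with $H=1$, starting from the triangle $X_0$ used above. The task has three until operators, and unit speed suffices from each initial state. As $\epsilon\to0$, the proof forces the speed $5$ on a single law and the speed $3$ on a pair of laws. In general, $\phi_1$ and $\phi_3$ establish (1) with at most $d+4$ temporal operators.

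## IV. Control Law Construction

Averaging plans preserves the always operators, but can violate the eventually and until operators. We therefore execute $m+1$ plans one after another within each *stage* $[i-1,i]$. Throughout this section, $\sigma$ is given by (1), or by (2) if the task has no until operator.

### A. Interleaving Plans

**Lemma 5.** Let Assumption 1 hold. Given plans $\gamma_0,\dots,\gamma_m$ from a common point $x_0$ and weights $\omega_j\in[0,1]$ with $\max_j\omega_j=1$, one can define a signal $z$ of speed $\sigma$ from $x_0$ such that
$$\rho^\phi(z)\ge\min\{\rho^\phi(\gamma_j):\omega_j>0\}.$$
The signal depends continuously on the plans and weights, and does not depend on $\gamma_j$ when $\omega_j=0$.

*Proof.* For $m=0$, take $z=\gamma_0$. Let $m\ge1$, and call plan $j$ *active* if $\omega_j>0$. The construction will not depend on the predicates. After shifting them, it thus suffices to show that $z$ satisfies $\phi$ if all active plans do.

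Let $\Gamma(I)$ be the convex hull of the points $\gamma_j(\tau)$ with $j$ active and $\tau\in I$. Both constructions below satisfy
$$z([i-1,i])\subset\Gamma([i-1,i])\quad(1\le i\le N),\qquad z(i)\in\Gamma(\{i\})\quad(0\le i<N).\tag{5}$$
By concavity, (5) implies all always operators. An eventually or until operator with $a=b$ is equivalent to a conjunction of always operators. It remains to treat these two operators for $a<b$. Given such an operator, choose for each active plan a witness time $\tau_j$ and a stage $i_j$ with $\tau_j\in[i_j-1,i_j]\subset[a,b]$.

Each stage consists of phases, which are straight moves or linearly reparametrized pieces of plans. We give each phase a fixed duration proportional to a bound on its length, using the bound $1$ for a piece of a plan. The speed in a stage is then at most the sum of these bounds. By (5), $\|z-x_0\|\le i$ during stage $i$. Continuity, and independence of inactive plans, can be read off from the formulas.

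*Case 1 (no until operators).* Define the plans
$$\tilde\gamma_j:=\omega_j\gamma_j+(1-\omega_j)\frac{\sum_l\omega_l\gamma_l}{\sum_l\omega_l}.$$
In stage $i$, traverse the pieces $\tilde\gamma_j|_{[i-1,i]}$ in increasing order of $j$ if $i$ is odd, and in decreasing order if $i$ is even. Each stage then ends where the next begins. Join consecutive pieces by straight moves, which have length at most $2i-1$. The bounds add up to $(m+1)+m(2i-1)=1+2mi$.

For a plan with $\omega_j=1$ we have $\tilde\gamma_j=\gamma_j$. Hence $z$ visits $\gamma_j(\tau_j)$ in stage $i_j$, which satisfies the eventually operator.

*Case 2 (general tasks).* An average of plans may leave the left operand of an until operator without having reached its right operand. We therefore let a small weight shorten the part of a plan that is executed. Define
$$\chi_j(\ell):=\min\{1,\max\{0,3N\omega_j-\ell+1\}\},\qquad\ell=1,\dots,3N,$$
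$$\alpha_{ji}:=\chi_j(3i-2),\qquad\beta_{ji}:=\chi_j(3i-1),\qquad\pi_{ji}:=\chi_j(3i).$$
The numbers $\chi_j(\ell)$ all equal $0$ if $\omega_j=0$ and all equal $1$ if $\omega_j=1$. If one of them is positive, all earlier ones equal $1$. Put $p_0:=x_0$ and
$$p_i:=\sum_{j=0}^m\Big(\pi_{ji}\prod_{l<j}(1-\pi_{li})\Big)\gamma_j(i).$$
This is a convex combination, since $\pi_{ji}=1$ for some $j$.

Stage $i$ starts at $p_{i-1}$. For $j=0,\dots,m$, it has two phases.

- *Approach $j$:* move straight from the current point $p$ to $(1-\alpha_{ji})p+\alpha_{ji}\gamma_j(i-1)$.
- *Run $j$:* add $\gamma_j(\tau)-\gamma_j(i-1)$ to the point just reached, as $\tau$ goes from $i-1$ to $i-1+\beta_{ji}$.

If $i<N$, the stage ends with a straight move to $p_i$. If $\beta_{ji}>0$, then $\alpha_{ji}=1$, so the run follows $\gamma_j$ itself. This gives (5).

Approach $0$ takes no time, because $\alpha_{0i}>0$ implies $p_{i-1}=\gamma_0(i-1)$. The other approaches have length at most $2i-1$, and the final move has length at most $2i$. The bounds add up to $1+2(m+1)i$ for $i<N$, and to $1+2mN$ for $i=N$. Thus $z$ has speed $\sigma$.

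Now consider $\psi'U_{[a,b]}\psi''$. An eventually operator is the case without $\psi'$. Say that an active plan $j$ *completes* if $\alpha_{ji_j}=1$ and $\tau_j\le i_j-1+\beta_{ji_j}$. Its completion time is the first time at which the parameter of run $j$ in stage $i_j$ equals $\tau_j$. At that time $z=\gamma_j(\tau_j)$. A plan of weight $1$ completes. Let $t^*\in[a,b]$ be the earliest completion time. Then $\psi''$ holds at $t^*$.

By induction over the phases, $z(t)$ is a convex combination of points $\gamma_j(\tau)$ such that $j$ is active and the runs of plan $j$ have traced all of $\gamma_j|_{[0,\tau]}$ by time $t$. Indeed, $\alpha_{ji}>0$ requires full runs of plan $j$ in the stages before $i$, and $\pi_{ji}>0$ also requires a full run in stage $i$.

If one of these points has $\tau>\tau_j$, then plan $j$ has completed by time $t$. For $t<t^*$, all of them therefore have $\tau\le\tau_j$ and satisfy $\psi'$. The set defined by $\psi'$ is closed, convex, and contains $x_0$. Hence $\psi'$ holds on $[0,t^*]$. ∎

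### B. From Plans to Feedback Laws

The weights come from the shifted grids of dimension theory; see, e.g., [19].

**Lemma 6.** For every instance and every $\epsilon>0$, the set $X_0$ is a union of $k$ compact sets, each of which carries a family $z$ of speed $\sigma$ with $\rho^\phi(z(x_0))\ge r^*(x_0)-\epsilon$.

*Proof.* By uniform continuity, there is $\delta>0$ with the following property. If $x_0,x_0'\in X_0$ are within $\delta$, then an optimal plan from $x_0'$, translated to $x_0$, has robustness at least $r^*(x_0)-\epsilon$.

On the affine subspace containing $X_0$, choose coordinates in which unit cubes have diameter at most $\delta$. For $j=0,\dots,d$, let grid $j$ consist of the closed unit cubes with vertices in $\mathbb Z^d+\frac j{d+1}(1,\dots,1)$. Let $D_j(x_0)$ be the least distance of a coordinate of $x_0$ from $\mathbb Z+\frac j{d+1}$, with $D_0=\infty$ if $d=0$. Put $\omega_j:=\min\{1,2(d+1)D_j\}$. Each of the $d$ coordinates causes $\omega_j<1$ for at most one $j$. Hence $\max_j\omega_j=1$ everywhere.

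Divide the $d+1$ grids into $k$ groups of at most $m+1$ grids. To each group, assign the set of points of $X_0$ at which one of its weights equals $1$. These $k$ sets are compact and cover $X_0$.

For each cube that meets $X_0$, fix an optimal plan from one point of the intersection. Given $x_0$, let $\gamma_j$ be the translate to $x_0$ of the plan of a cube of grid $j$ that contains $x_0$. Apply Lemma 5 to the grids of a group, padded with zero weights if necessary. The cube is ambiguous only where $\omega_j=0$, and there $\gamma_j$ has no effect. The result is therefore well defined. It is continuous on each of finitely many closed pieces, and hence continuous. ∎

**Lemma 7.** Let $Y$ be a compact subset of a $d$-dimensional affine subspace of $\mathbb R^n$, where $n\ge2d+2$, and let $z$ be a family of speed $\sigma$ on $Y$. For every $\epsilon>0$, there is a law with limit $C+\sigma+2\epsilon$ all of whose solutions from each $x_0\in Y$ stay within $\epsilon$ of $z(x_0)$.

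*Proof.* See the appendix. ∎

**Theorem 3.** For every instance, every $\bar u>C+\sigma$, and every $\epsilon>0$, there are $k$ laws with limit $\bar u$ with the following property. For each $x_0\in X_0$, all solutions from $x_0$ under one of these laws satisfy $\rho^\phi\ge r^*(x_0)-\epsilon$. In particular, $\bar u^*\le C+\sigma$.

*Proof.* Apply Lemmas 6 and 7 with sufficiently small tolerances, and use the uniform continuity of $\rho^\phi$. For the last claim, take $\epsilon<\min_{X_0}r^*$. ∎

## V. Fixed Witness Times and Nested Operators

A law has *fixed witness times* on a set of initial states if each eventually and until operator has one time that is a witness for all solutions from that set. Steps A, B, and C of [1, Sec. II-C] choose such a time for each operator, independently of the state. Any law that keeps a barrier function of this kind nonnegative therefore has fixed witness times on the set where the function is initially nonnegative. This holds however the times and the other parameters are tuned.

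**Theorem 4.** For all $k$, $\bar u$, and $C$, there is an instance with $d=N=1$ and affine predicates that cannot be solved by $k$ laws with limit $\bar u$ if each law has fixed witness times on the initial states assigned to it.

*Proof.* Let $M:=k+1$, $R:=2(\bar u+C)$, and $S:=RM^2$, and take $\phi_1$ with $H=1$. Let $X_0$ be the segment
$$q_j=R(2j\vartheta-j^2),\qquad\vartheta\in[1,M],$$
with $y_j$ as in (3). Since $q_j=R(\vartheta^2-(j-\vartheta)^2)$, all of (3) holds, and Lemma 3 shows that this is an instance.

At $\vartheta=j$, we have $q_j-q_l\ge R$ for all $l\ne j$. Solutions have speed $R/2$, so only robot $j$ can win from this state. By Lemma 4(a), a law with fixed witness times makes the same robot win on all its solutions. Each law thus serves at most one of these $k+1$ states. ∎

By Theorem 3, one unrestricted law solves the same instance with any limit above $C+3$. We finally show that no such bound survives the addition of eventually-always operators.

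**Theorem 5.** Consider the formula
$$F_{[0,3]}G_{[0,2]}\big(y\ge\tfrac18\big)\wedge F_{[0,3]}G_{[0,2]}\big(y\le-\tfrac18\big)\wedge G_{[1,2]}\big(|q-2Sy|\le\tfrac S2+1\big)$$
on $[0,5]$, with initial states $q\in[-S,S]$, $y=0$, and any number of further coordinates starting at zero. Then $r^*>0$ on this segment, but no single law with limit $\bar u$ solves the problem if $S>2+3\bar u$.

*Proof.* For $q(0)\ge0$, keep $q$ constant. Let $y=1/4$ on $[1/4,9/4]$ and $y=-1/4$ on $[11/4,5]$, with linear interpolation elsewhere. This plan has positive robustness. For $q(0)<0$, reverse the sign of $y$.

If one law solves the problem, Lemma 2 gives a family of speed $\bar u$ whose signals all satisfy the formula. The last conjunct forces $y(3/2)>0$ from $q(0)=S$ and $y(3/2)<0$ from $q(0)=-S$. Some signal of the family therefore has $y(3/2)=0$. The first two conjuncts then require two disjoint intervals of length $2$ in $(3/2,5]$, which is impossible. ∎

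## VI. Conclusion

Under Assumptions 1 and 2, we have determined the input limit that single-integrator robots need in order to serve a set of initial states with $k$ feedback laws. The threshold is finite and independent of the number of predicates, whereas no finite threshold exists for barrier functions with fixed witness times. These are worst-case statements. The hard instances have large initial sets, and there is no loss for a single known initial state. The matching laws are not claimed to be efficient to compute, since they use a number of plans that can be exponential in $d$. It remains open whether the same thresholds hold for $n<2d+2$ without added controller states.

## Appendix: Proof of Lemma 7

We first approximate $z$ by the flow of a smooth vector field and then reject the coupling. Each approximation can be made arbitrarily accurate. Let $E$ be the affine subspace, and let $D\subset E$ be a closed ball containing $Y$.

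*Part 1 (smoothing).* Choose finitely many points $x^\iota\in Y$ and smooth functions $\chi_\iota\ge0$ on $E$, supported close to $x^\iota$, whose sum is at most $1$ on $E$ and equals $1$ on $Y$. Approximate $z(x^\iota)-x^\iota$ by a smooth $\sigma$-Lipschitz map $g_\iota:\mathbb R\to\mathbb R^n$ with $g_\iota(0)=0$. Then
$$\hat z(x,t):=x+\sum_\iota\chi_\iota(x)g_\iota(t)$$
is smooth and approximates $z$ on $Y$. It satisfies $\hat z(x,0)=x$ and $\|\partial_t\hat z\|\le\sigma$.

*Part 2 (separating the signals).* We use the general position argument of Whitney's embedding theorem. Let $\hat z_P(x,t):=\hat z(x,t)+tPx$ for a matrix $P\in\mathbb R^{n\times n}$. If $d=0$, take $P=0$. Otherwise, for $x\in E$, a Euclidean unit vector $e$ parallel to $E$, and $\tau\in\mathbb R$, put
$$Q(x,e,\tau,t):=\int_0^1\partial_x\hat z(x+\vartheta\tau e,t)\,e\,d\vartheta.$$
Then $\hat z_P(x+\tau e,t)-\hat z_P(x,t)=\tau(Q+tPe)$.

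For $t>0$, the map $P\mapsto tPe$ is onto. The solutions $(x,e,\tau,t,P)$ of $Q+tPe=0$ with $t>0$ therefore form a smooth manifold of dimension $2d+1+n^2-n<n^2$. Its projection to the matrices is a null set. Choose $P$ outside this set, and so small that $\hat z_P$ is close to $\hat z$ and $\|\partial_t\hat z_P\|\le\sigma+\epsilon$ on $D\times[0,N]$.

At $t=0$ we have $Q=e\ne0$. By compactness, $Q+tPe$ is bounded away from zero for $x,x+\tau e\in D$ and $t\in[0,N]$. Hence the map $(x,t)\mapsto(\hat z_P(x,t),t)$ on $D\times[0,N]$ has a Lipschitz inverse, and
$$v(\hat z_P(x,t),t):=\partial_t\hat z_P(x,t)$$
defines a Lipschitz field on its image. Extend each component to a Lipschitz function on $\mathbb R^{n+1}$, and truncate it to $[-\sigma-\epsilon,\sigma+\epsilon]$. The flow of this field from $D$ is $\hat z_P$. After mollification, $v$ is smooth, has bounded derivatives, and satisfies $\|v\|\le\sigma+\epsilon$. By Grönwall's inequality, we can arrange that its flow $\Phi_t(x_0)$ stays within $\epsilon/2$ of $z(x_0)$ for all $x_0\in Y$.

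*Part 3 (rejecting the coupling).* Let $\xi(x,t):=\Phi_t^{-1}(x)$. Let $\Lambda$ bound the induced max norms of the Jacobians of $\Phi_t$ and $\Phi_t^{-1}$ for $t\in[0,N]$. For $\eta>0$, define
$$V(x,t):=\eta\sum_{l=1}^n\cos\frac{\xi_l(x,t)}\eta,\qquad u:=v+(C+\epsilon)\operatorname{sgn}(\partial_xV)^T.$$
This law has limit $C+\sigma+2\epsilon$. A sign term of this form is also used against the coupling in the appendix of [1].

Since $\partial_xV$ is continuous, every solution satisfies $\dot x=v+e$ almost everywhere, with
$$\|e\|\le2C+\epsilon,\qquad(\partial_xV)e\ge\epsilon\|\partial_xV\|_1.$$
Both $\xi$ and $V$ are constant along the flow of $v$. Along the solution, therefore, $\|\dot\xi\|\le\Lambda(2C+\epsilon)$ and
$$\dot V=(\partial_xV)e\ge\epsilon\|\partial_xV\|_1\ge\frac\epsilon\Lambda\sum_l\Big|\sin\frac{\xi_l}\eta\Big|.$$
As $|V|\le n\eta$, it follows for all $l$ and $t$ that
$$\Big|\int_{\xi_l(0)}^{\xi_l(t)}\Big|\sin\frac y\eta\Big|\,dy\Big|\le\int_0^t\Big|\sin\frac{\xi_l}\eta\Big|\,|\dot\xi_l|\,dt'\le\frac{2n\eta\Lambda^2(2C+\epsilon)}\epsilon.$$
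The integral of $|\sin(y/\eta)|$ over any interval of length $\pi\eta$ is $2\eta$. Since $\xi(0)=x_0$, we obtain
$$\|x(t)-\Phi_t(x_0)\|\le\Lambda\|\xi(t)-x_0\|\le\pi\eta\Lambda\Big(1+\frac{n\Lambda^2(2C+\epsilon)}\epsilon\Big).$$
The constant $\Lambda$ does not depend on $\eta$, so this is below $\epsilon/2$ for small $\eta$. ∎
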